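\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\dir}{\mathrm{Dir}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{Var}

\title{\bf Superiority of Bayes estimators over the multinomial MLE outside a doubly exponentially small set, and the optimal size of that set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya and Oliver proved that in a multinomial model with $k$ cells and $n\ge k$ observations, certain Dirichlet Bayes estimators have smaller squared error risk than the MLE outside a proportion $k2^{1-k}$ of the parameter space. Those estimators obtain only a fraction $O(1/k)$ of the largest possible decrease in average risk. We show that an exchangeable finite mixture of Dirichlet priors obtains a fraction $1-O(1/\kappa)$ of this decrease, where $\kappa=nk/(n+k)$, and beats the MLE outside a proportion $\exp(-2^{(1-o(1))\kappa})$ of the parameter space. A lower bound for all estimators determines the optimal trade-off between the two criteria on the iterated logarithmic scale, including a Gaussian second order term. For fixed $n$ and $k$ we find the exact exponent of the trade-off.
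\end{abstract}

\section{Introduction}

This article determines how much of the parameter space of a multinomial model can be won from the maximum likelihood estimator (MLE) by a Bayes estimator with substantially smaller average risk. The parameter $\theta$ ranges over the simplex
\[
E_k=\Big\{\theta\in\mathbb R^k:\ \theta_i\ge0\ \forall i,\ \sum_{1\le i\le k}\theta_i=1\Big\},
\]
the sample size is $n$, and the loss is squared error. The whole simplex cannot be won, because the MLE is admissible \citep{johnson,alam,brown}; see also \citet{gutmann}. In this respect the multinomial differs from continuous models for compositions, where there is a Stein effect \citep{kim}. Nevertheless, shrinkage toward the center of the simplex has long been known to give large gains when there are many cells \citep{fienberg}.

For an estimator $d$, let $V(d)$ be the proportion of the volume of $E_k$ on which $d$ fails to have strictly smaller risk than the MLE. The main theorem of \citet[Theorem 3.3]{bo} concerns the Bayes estimator $d_C$ under the prior $\dir(C,\dots,C)$. It states that for $n\ge k\ge3$,
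\begin{equation}\label{eq:bo}
V(d_C)<k\,2^{-(k-1)}\qquad\text{if}\quad C<\frac{2n}{n(k-2)-k}.
\end{equation}
See also \citet{oliver}, and \citet{decampos} for an earlier study of the region where $d_C$ wins.

As Bhattacharya and Oliver point out, $V(d_C)\to0$ when $C\to0$, while $d_C$ tends to the MLE. A bound on $V$ should therefore be read together with the size of the gain. Let the \emph{efficiency} $\eff(d)$ be the decrease in average risk from the MLE to $d$, divided by the largest possible decrease, which is attained by $d_1$. The estimators in \eqref{eq:bo} have efficiency below $8/(k-3)$ for $k\ge4$. At the other end, the concentration inequality of \citet{sz} gives $V(d_1)=O(e^{-c\sqrt k})$, and no symmetric Dirichlet prior with efficiency bounded away from zero improves on the order $\sqrt k$ in the exponent (Lemma \ref{lem:dir}).

We show that this conflict disappears for exchangeable finite mixtures of Dirichlet priors. Put
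\[
\kappa=\frac{nk}{n+k},\qquad\text{so that}\quad \kappa\le\min(n,k)\le2\kappa .
\]
For all large $\kappa$, Theorem \ref{thm:main} gives such a mixture whose Bayes estimator $d$ satisfies
\begin{equation}\label{eq:headline}
V(d)\le k\exp\Big\{-(k-1)\,2^{\kappa-2\sqrt{\kappa\log\kappa}}\Big\},\qquad \eff(d)=1-O(1/\kappa).
\end{equation}
In the range $n\ge k$ of \eqref{eq:bo} we have $\kappa\ge k/2$. The exceptional proportion thus becomes doubly exponentially small in $k$, while the efficiency rises from $O(1/k)$ to $1-O(1/k)$. The exceptional set lies in explicit neighborhoods of the vertices, and the condition $n\ge k$ is not needed.

We also find the best possible result of this kind. Let $V^*(\eta)$ be the infimum of $V(d)$ over \emph{all} estimators with $\eff(d)\ge\eta$. Theorem \ref{thm:trade} states that for fixed $\eta\in(0,1)$, as $n$ and $k$ tend to infinity in any manner,
\begin{equation}\label{eq:trade}
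\log_2\log\frac1{V^*(\eta)}=\max\Big\{\kappa-\big(\Phi^{-1}(\eta)+o(1)\big)\frac{\kappa}{\sqrt{n+k}},\ \log_2\log n\Big\}+O(\log k),
\end{equation}
where $\Phi$ is the standard normal distribution function. There is an improvement in low dimensions as well. For fixed $n\ge k\ge3$ and $\eta\to0$, symmetric Dirichlet priors give an exceptional proportion of order $\eta^{k-1}$, whereas the optimal order is $\eta^{(k-1)2^{k-2}}$ (Theorem \ref{thm:fixed}).

Several ingredients are classical. Our correction to the MLE uses absolute discounting \citep{ney}, and we compute its risk by leaving one observation out, in the spirit of \citet{good} and \citet{stone}. The passage to Bayes estimators is a form of the complete class theorem of \citet{wald}. The lower bounds are quantitative versions of the stepwise Bayes proof of admissibility \citep{johnson,brown}. They lose one square root for each occupied cell, much as the error bounds of \citet{sturm} for linear matrix inequalities lose one for each step of facial reduction. Our construction shows that these losses do occur.

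Section \ref{sec:model} sets up the model and treats single Dirichlet priors. Section \ref{sec:upper} constructs explicit estimators and derives \eqref{eq:headline} from them. Section \ref{sec:lower} proves the lower bounds and the two sharp trade-offs. Section \ref{sec:final} contains concluding remarks.

\section{The multinomial model and the average risk}\label{sec:model}

Let $n\ge1$ and $k\ge2$, and let $X=(X_1,\dots,X_k)$ be the vector of cell counts. The MLE is $\hat\theta=X/n$, and the risk of $d$ is $R(d,\theta)=\E_\theta|d(X)-\theta|^2$. Write $\lambda$ for the uniform probability on $E_k$ and $\bar R(d)=\int R(d,\theta)\,\lambda(d\theta)$. Thus
\[
V(d)=\lambda\{\theta:R(d,\theta)\ge R(\hat\theta,\theta)\},\qquad
\eff(d)=\frac{\bar R(\hat\theta)-\bar R(d)}{\bar R(\hat\theta)-\bar R(d_1)} .
\]
The vertices of $E_k$ are $e_1,\dots,e_k$, and its center is $u=(1/k,\dots,1/k)$. For any vector of counts $x$, let $J(x)=|\supp x|$ be the number of occupied cells. When $x$ has total $n$, put
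\[
w(x)=u-\frac xn,\qquad T(x)=|w(x)|^2=\frac{|x|^2}{n^2}-\frac1k\le1 .
\]
The letter $A$ denotes positive absolute constants, which may change from one occurrence to the next. The phrase ``$\kappa$ is large'' means that $\kappa$ exceeds an absolute constant.

We write each estimator as $d(x)=(x+h(x))/n$ and call $h$ its \emph{correction}. Then
\begin{equation}\label{eq:Delta}
\Delta_h(\theta):=n^2\{R(d,\theta)-R(\hat\theta,\theta)\}=\E_\theta\big\{|h(X)|^2+2h(X)\cdot(X-n\theta)\big\}.
\end{equation}
The posterior mean $d_c$ under $\dir(c,\dots,c)$ has correction $g_c=\frac{nkc}{n+kc}\,w$. If $q_c$ is the marginal distribution of $X$ under this prior, then
\begin{equation}\label{eq:bayesrisk}
\int\Delta_h\,d\,\dir(c,\dots,c)=\sum_xq_c(x)\big\{|h(x)|^2-2h(x)\cdot g_c(x)\big\}.
\end{equation}
For $c=1$ the prior is $\lambda$, the correction is $g_1=\kappa w$, and $q_1$ is uniform on the $\binom{n+k-1}{n}$ possible values of $X$. The symbols $\PP$, $\E$ and $\var$ without a subscript refer to $q_1$. By \eqref{eq:bayesrisk},
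\begin{equation}\label{eq:eff}
\eff(d)=-\frac1G\int\Delta_h\,d\lambda=1-\frac{\E|h-\kappa w|^2}{G},\qquad G=\kappa^2\,\E T .
\end{equation}
Counting gives $\PP(J=j)=\binom kj\binom{n-1}{n-j}/\binom{n+k-1}{n}$. So $J$ is hypergeometric, with
\begin{equation}\label{eq:J}
\E J=\frac{nk}{n+k-1}\in[\kappa,\kappa+1],\qquad \var J=\frac{nk(n-1)(k-1)}{(n+k-1)^2(n+k-2)} .
\end{equation}
The share of the optimal gain that is earned on samples with more than $t$ occupied cells is
\[
W(t)=\frac{\E[T\,1\{J>t\}]}{\E T}.
\]
This function is nonincreasing, with $W(0)=1$ and $W(k)=0$.

\begin{lemma}\label{lem:moments}
We have $\E(\kappa T)=(k-1)/(k+1)$ and $\var(\kappa T)\le8/\kappa$. Consequently $G=\kappa(k-1)/(k+1)\ge\kappa/3$, and
\begin{equation}\label{eq:WP}
|W(t)-\PP(J>t)|\le9\sqrt{\PP(J\le t)/\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Write $a^{(r)}$ for the falling factorial and $Z=\sum_iX_i^{(2)}$, so that $T=(Z+n)/n^2-1/k$. The moments of $\dir(1,\dots,1)$ give
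\[
\E X_1^{(a)}X_2^{(b)}=\frac{n^{(a+b)}\,a!\,b!}{k(k+1)\cdots(k+a+b-1)} .
\]
Hence $\E Z=2n^{(2)}/(k+1)$, which gives the mean of $T$. Since $(a^{(2)})^2=a^{(4)}+4a^{(3)}+2a^{(2)}$,
\[
\E Z^2=\frac{4(k+5)n^{(4)}}{(k+1)(k+2)(k+3)}+\frac{24n^{(3)}}{(k+1)(k+2)}+\frac{4n^{(2)}}{k+1}.
\]
Using $n^{(4)}\le(n^{(2)})^2$ and $(k+5)(k+1)-(k+2)(k+3)=k-1$, we obtain
\[
\var T\le\frac4{k^3}+\frac{24}{nk^2}+\frac4{n^2k}\le8\Big(\frac1n+\frac1k\Big)^3=\frac8{\kappa^3}.
\]
The left side of \eqref{eq:WP} equals $|\operatorname{Cov}(T,1\{J\le t\})|/\E T$, so \eqref{eq:WP} follows from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma explains why we must go beyond a single symmetric Dirichlet prior.

\begin{lemma}\label{lem:dir}
Let $n\ge k\ge4$. The estimators in \eqref{eq:bo} satisfy $\eff(d_C)<8/(k-3)$. For any $C>0$, if $\eff(d_C)\ge\eta>0$ and $k\ge40/\eta$, then $V(d_C)\ge\exp(-7\sqrt{k/\eta})$.
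\end{lemma}

\begin{proof}
By \eqref{eq:eff}, $\eff(d_C)=2t-t^2$ with $t=C(n+k)/(n+kC)\le2C$. So $\eff(d_C)\le4C$. The condition in \eqref{eq:bo} implies $C<2/(k-3)$, which proves the first claim.

For constant $a$ we have $\Delta_{aw}(\theta)=a^2\{|\theta|^2-1/k+(1-|\theta|^2)/n\}-2a(1-|\theta|^2)$. Therefore, as in \citet{bo}, $d_C$ fails to beat the MLE exactly when
\begin{equation}\label{eq:RC}
|\theta|^2\ge R_C:=\frac{2n+(n+k)C}{2n+k(n+1)C}.
\end{equation}
If $\eff(d_C)\ge\eta$, then $C\ge\eta/4$ and $R_C\le2/(kC)+2/k\le10/(\eta k)\le1/4$. Hence
\[
V(d_C)\ge\lambda\{\theta_1\ge\sqrt{R_C}\}=(1-\sqrt{R_C})^{k-1}\ge\exp(-2\sqrt{10k/\eta}).\qedhere
\]
\end{proof}

\section{The proportion of the parameter space favoring a Bayes estimator: mixtures of Dirichlet priors}\label{sec:upper}

For $0<\rho<1$ let
\[
K_\rho=\{\theta\in E_k:\max_i\theta_i\le1-\rho\},\qquad\text{so that}\quad\lambda(E_k\setminus K_\rho)\le k\rho^{k-1}.
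\]
We first construct a small correction that beats the MLE throughout $K_\rho$. Its margin grows very quickly with the number of occupied cells. We then spend that margin on switching on the optimal correction $\kappa w$.

\subsection{A formula for the difference in risk}

Put $N=n+1$. For a vector $y$ of counts with total $N$, write $p=y/N$ and $s=|p|^2$. Sums over cells run over $\supp y$. Define
\[
Q_h(y)=\sum_ip_i|h(y-e_i)|^2,\qquad L_h(y)=\sum_iy_i\,h(y-e_i)\cdot(e_i-p).
\]

\begin{lemma}\label{lem:loo}
If $Y$ is multinomial with parameters $N$ and $\theta$, then $\Delta_h(\theta)=\E_\theta\{Q_h(Y)-2L_h(Y)\}$.
\end{lemma}

\begin{proof}
Write $Y=X+\xi$, where $\xi$ is independent of $X$ and equals $e_i$ with probability $\theta_i$. In \eqref{eq:Delta} we may replace $n\theta$ by $n\xi$. Given $Y=y$, the event $\xi=e_i$ has probability $p_i$. On this event $X=y-e_i$ and $X-n\xi=N(p-e_i)$.
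\end{proof}

Besides $w$ we use the absolute discounting direction
\[
v(x)=J(x)u-\sum_{i\in\supp x}e_i,\qquad |v(x)|^2=J(x)\{1-J(x)/k\}\le J(x).
\]
It takes one count from each occupied cell and spreads the total evenly over all cells. Since $u\cdot(e_i-p)=0$, direct calculation gives, for $i\in\supp y$,
\begin{align}
v(y-e_i)\cdot(e_i-p)&=\frac nN\,1\{y_i=1\},\label{eq:v}\\
r_i:=w(y-e_i)\cdot(e_i-p)&=\frac{1-s-(N+1)(p_i-s)}{n}.\label{eq:w}
\end{align}
We will also need
\begin{equation}\label{eq:Ts}
\frac{y-e_i}{n}=p+\frac{p-e_i}{n},\qquad\text{whence}\quad T(y-e_i)\ge s-\frac2n-\frac1k\ge s-\frac2\kappa .
\end{equation}

\subsection{A correction graded by the number of occupied cells}

For $j\ge0$ let
\[
b_j=\frac{\rho^{2^{1-j}}}{24n}.
\]
This sequence increases, and $24nb_j^2=b_{j-1}$. Define
\begin{equation}\label{eq:h0}
h_0(x)=b_{J(x)}\,v(x)+b_{J(x)-1}\,w(x),\qquad U_0=3Q_{h_0}-2L_{h_0}.
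\end{equation}

\begin{lemma}\label{lem:ladder}
If $J(y)=1$, then $U_0(y)\le\rho b_1/(2n)$. If $J(y)=j\ge2$, then $U_0(y)\le-b_{j-1}/n$. For $\theta\in K_\rho$ we have $\PP_\theta\{J(Y)\ge2\}\ge\rho$, and
\[
\Delta_{h_0}(\theta)\le\E_\theta U_0(Y)\le-\frac{\rho^2}{48n^2}.
\]
\end{lemma}

\begin{proof}
Let $j=J(y)$. In all cases $Q_{h_0}(y)\le(\sqrt j\,b_j+b_{j-1})^2\le4jb_j^2$. If $j=1$, then $L_{h_0}(y)=0$, and so $U_0(y)\le12b_1^2=\rho b_1/(2n)$.

Let $j\ge2$. If $y_i=1$, then $1\le|y|^2\le n^2+1$, and \eqref{eq:w} gives $r_i=(|y|^2-1)/(nN)\in[0,n/N]$. Since $J(y-e_i)=j-1\{y_i=1\}$, it follows from \eqref{eq:v} that
\begin{align*}
L_{h_0}(y)&=\sum_{y_i\ge2}b_{j-1}y_ir_i+\sum_{y_i=1}\Big(b_{j-1}\frac nN+b_{j-2}r_i\Big)\\
&\ge b_{j-1}\sum_iy_ir_i=b_{j-1}\frac Nn(1-s)\ge\frac{(j-1)b_{j-1}}n .
\end{align*}
The last step uses $1-s\ge1-\max_ip_i\ge(j-1)/N$. Also $3Q_{h_0}(y)\le24(j-1)b_j^2=(j-1)b_{j-1}/n$. This proves the second bound.

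For $\theta\in K_\rho$, the first two observations fall in different cells with probability $1-|\theta|^2\ge\rho$. Hence $\E_\theta U_0\le\rho b_1/(2n)-\rho b_1/n=-\rho^2/(48n^2)$. Lemma \ref{lem:loo} completes the proof.
\end{proof}

If $\rho=\exp(-2^m)$, then $b_m=e^{-2}/(24n)$. Thus a margin that is doubly exponentially small near the vertices has reached the order $n^{-2}$ once more than $m$ cells are occupied.

\subsection{Adding the shrinkage of the uniform prior}

We now take $h=h_0+\alpha w$, where $\alpha$ is a symmetric function of $x$ with values in $[0,\kappa]$. Since $|a+b|^2\le3|a|^2+\frac32|b|^2$, Lemma \ref{lem:loo} gives
\begin{equation}\label{eq:split}
\Delta_h(\theta)\le\E_\theta\{U_0(Y)+U_1(Y)\},\qquad U_1=\tfrac32Q_{\alpha w}-2L_{\alpha w}.
\end{equation}
Write $\alpha_i=\alpha(y-e_i)$ and $\bar\alpha=\sum_ip_i\alpha_i$. By \eqref{eq:w},
\begin{equation}\label{eq:Lalpha}
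L_{\alpha w}(y)=\frac Nn\Big\{(1-s)\bar\alpha-(N+1)\sum_ip_i\alpha_i(p_i-s)\Big\}.
\end{equation}
From $|w|\le1$ and $|e_i-p|\le\sqrt2$ we also have the crude bound
\begin{equation}\label{eq:crude}
U_1(y)\le\tfrac32a^2+6na\qquad\text{if}\quad\max_i\alpha_i\le a .
\end{equation}

\begin{lemma}\label{lem:eff}
Suppose that $\alpha(x)=\kappa$ whenever $J(x)>t$ and $\kappa T(x)\le6/5$. Then the estimator with correction $h_0+\alpha w$ has efficiency at least $W(t)-723/\kappa$.
\end{lemma}

\begin{proof}
For $z\ge6/5$ we have $z\le30(z-1)^2\le30(z-\E\kappa T)^2$. Lemma \ref{lem:moments} therefore gives $\kappa^2\E[T1\{\kappa T>6/5\}]\le240$, so
\[
\E[(\kappa-\alpha)^2T]\le G\{1-W(t)\}+240 .
\]
Moreover $|h_0|\le2\sqrt J\,b_J\le1/(12\sqrt n)$ and $\E[\kappa\sqrt T]\le\sqrt\kappa\le\sqrt n$. Expanding the square, we get $\E|h_0-(\kappa-\alpha)w|^2\le G\{1-W(t)\}+241$. Now use \eqref{eq:eff} and $G\ge\kappa/3$.
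\end{proof}

\begin{lemma}\label{lem:explicit}
Let $\kappa$ be large, let $m\ge1$ be an integer, and put $\rho=\exp(-2^m)$. There is an explicit permutation equivariant estimator that has strictly smaller risk than the MLE on $K_\rho$ and has efficiency at least $W(m+A\log\kappa)-A/\kappa$.
\end{lemma}

\begin{proof}
Suppose first that $n\le k^3$, so that $n\le\min(n,k)^3\le8\kappa^3$. Put $\gamma=1/500$. Let $\alpha(x)=0$ if $J(x)\le m$, and otherwise let
\begin{equation}\label{eq:alpha}
\alpha(x)=\min\big\{\kappa,\ n^{-4}e^{\gamma(J(x)-m-1)}\big\}\,\exp\big\{-\kappa^{1/4}\big(\kappa T(x)-\tfrac65\big)_+\big\}.
\end{equation}
The minimum equals $\kappa$ when $J(x)>m+A\log\kappa$, so Lemma \ref{lem:eff} gives the efficiency bound. We bound $U_1(y)$ in three cases, writing $j=J(y)$.

\emph{Case 1: $j\le m$.} All the $\alpha_i$ vanish, so $U_1(y)=0$.

\emph{Case 2: $j=m+1$, or $j\ge m+2$ and $s>4/\kappa$.} Here every $\alpha_i$ is at most $n^{-4}$. This is immediate if $j=m+1$. If $s>4/\kappa$, then $\kappa T(y-e_i)>2$ by \eqref{eq:Ts}, so $\alpha_i\le\kappa\exp(-\frac45\kappa^{1/4})\le(8\kappa^3)^{-4}$ for large $\kappa$. By \eqref{eq:crude}, and since $n\ge\kappa$ is large,
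\[
U_1(y)\le\frac8{n^3}\le\frac{e^{-2}}{96n^2}=\frac{b_m}{4n}\le\frac{b_{j-1}}{4n}.
\]

\emph{Case 3: $j\ge m+2$ and $s\le4/\kappa$.} All the $\alpha_i$ are given by \eqref{eq:alpha}, and $\alpha_i=\alpha_l$ if $y_i=y_l$. If $y_i>y_l\ge1$, then
\[
J(y-e_i)-J(y-e_l)=1\{y_l=1\},\qquad T(y-e_l)-T(y-e_i)=\frac{2N(p_i-p_l)}{n^2}.
\]
Consequently
\begin{equation}\label{eq:ratio}
0\le\log\frac{\alpha_i}{\alpha_l}\le\gamma1\{y_l=1\}+\frac{4\kappa^{5/4}}n(p_i-p_l).
\end{equation}
As $p_i\le\sqrt s\le2\kappa^{-1/2}$, the right side is at most $\gamma+8\kappa^{-1/4}\le\log2$. So $\alpha_i\le2\bar\alpha$ for all $i$, and $\alpha_i-\alpha_l\le2\bar\alpha\log(\alpha_i/\alpha_l)$ when $y_i>y_l$. Let $f$ be the number of cells with $y_l=1$. Then $f\le\min(N,k)\le3\kappa$, and \eqref{eq:ratio} yields
\begin{align*}
(N+1)\sum_ip_i\alpha_i(p_i-s)&=(N+1)\sum_{i,l:\,y_i>y_l}p_ip_l(\alpha_i-\alpha_l)(p_i-p_l)\\
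&\le2\bar\alpha(N+1)\Big\{\frac{\gamma fs}N+\frac{4\kappa^{5/4}}n\sum_ip_i^3\Big\}\\
&\le2\bar\alpha\big\{2\gamma fs+12\kappa^{5/4}s^{3/2}\big\}\le\bar\alpha\big\{48\gamma+192\kappa^{-1/4}\big\}.
\end{align*}
Since $48\gamma<1/10$, \eqref{eq:Lalpha} gives $L_{\alpha w}(y)\ge\frac9{10}\bar\alpha$ for large $\kappa$. The function $z\exp\{-\kappa^{1/4}(z-\frac65)_+\}$ is at most $6/5$ for $z\ge0$. Hence $\alpha T\le6/5$ everywhere, and $Q_{\alpha w}(y)\le\frac65\bar\alpha$. It follows that $U_1(y)\le0$.

Together with Lemma \ref{lem:ladder}, these cases show that $U_0+U_1$ is at most $\rho b_1/(2n)$ when $j=1$ and at most $-3b_1/(4n)$ when $j\ge2$. By \eqref{eq:split}, $\Delta_h\le-\rho b_1/(4n)<0$ on $K_\rho$.

Now suppose that $n>n':=k^3$, and let primes refer to the sample size $n'$. Then $1-k^{-2}\le\kappa'/\kappa\le1$, so $\kappa'$ is large too. Let $h'$ be the correction just constructed, let $X'$ count the first $n'$ observations, and put $h(X)=\E_\theta[h'(X')\mid X]$. By sufficiency, $h$ does not depend on $\theta$. The remaining observations are independent of $X'$, so
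\[
\E_\theta\, h(X)\cdot(X-n\theta)=\E_\theta\,h'(X')\cdot(X'-n'\theta).
\]
Jensen's inequality and \eqref{eq:Delta} now give $\Delta_h\le\Delta'_{h'}$ everywhere. Thus $\Delta_h<0$ on $K_\rho$, and $\eff\ge(\kappa'/\kappa)\eff'\ge\eff'-k^{-2}$.

It remains to compare $W'$ with $W$. We have $\PP'(J<k)\le k\,\PP'(X_1'=0)=k(k-1)/(n'+k-1)\le1/k$. By \eqref{eq:WP}, $W'(t)\ge1-10/\kappa'$ for $t<k$, while $W(t)=0$ for $t\ge k$. So $W'(t)\ge W(t)-10/\kappa'$ for all $t$, and the efficiency bound follows.
\end{proof}

\subsection{Very large samples}

When $n$ is enormous compared with $k$, it is better to concede a thin shell in addition to the corners. This accounts for the term $\log_2\log n$ in \eqref{eq:trade}.

\begin{lemma}\label{lem:huge}
Let $\kappa$ be large and $n\ge k^{40}$. There is a permutation equivariant estimator with efficiency at least $1-A/\kappa$ that has strictly smaller risk than the MLE on a compact set of $\lambda$-measure at least $1-n^{-1/5}$.
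\end{lemma}

\begin{proof}
Take $\rho=1/n$ and $\alpha=\kappa1\{\sqrt T\le t_0\}$, where $t_0=\sqrt{6/(5\kappa)}\ge k^{-1/2}$. Lemma \ref{lem:eff} with $t=0$ gives the efficiency.

If all $\alpha_i=0$, then $U_1(y)=0$. If all $\alpha_i=\kappa$, then $s\le4/\kappa$ by \eqref{eq:Ts}. In that case $L_{\alpha w}(y)\ge\frac9{10}\kappa$ and $Q_{\alpha w}(y)\le\frac65\kappa$, so $U_1(y)\le0$. In the remaining case \eqref{eq:Ts} gives $\big||p-u|-t_0\big|\le\sqrt2/n$, and \eqref{eq:crude} gives $U_1(y)\le8n^2$.

Let $\delta=2n^{-1/4}$, and let $\theta\in K_\rho$ satisfy $\big||\theta-u|-t_0\big|\ge\delta$. The remaining case then requires $|p-\theta|\ge n^{-1/4}$. By Hoeffding's inequality for each coordinate, this has probability at most $2k\exp(-2\sqrt n/k)$. Thus
\[
\Delta_h(\theta)\le-\frac1{48n^4}+16kn^2\exp(-2\sqrt n/k)<0 .
\]
Let $F(t)=\lambda\{|\theta-u|\le t\}$. Contraction toward $u$ shows that $F(at)\ge a^{k-1}F(t)$ for $0<a<1$. The excluded shell therefore has measure at most
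\[
1-\Big(\frac{t_0-\delta}{t_0+\delta}\Big)^{k-1}\le\frac{2k\delta}{t_0}\le4k^{3/2}n^{-1/4}\le4n^{-17/80}.
\]
The corners add at most $kn^{1-k}$, and the total is below $n^{-1/5}$.
\end{proof}

\subsection{Applying the constructions to Bayes estimators}

By a \emph{mixture Bayes estimator} we mean the posterior mean under a prior that is exchangeable and is a finite mixture of Dirichlet distributions. The individual components need not be exchangeable. The next lemma combines the complete class argument of \citet{wald} with approximation by mixtures of conjugate priors \citep{dalal}.

\begin{lemma}\label{lem:bayes}
Let $\tilde d$ be a permutation equivariant estimator and let $\varepsilon>0$. There is a mixture Bayes estimator $d$ with $R(d,\theta)\le R(\tilde d,\theta)+\varepsilon$ for all $\theta\in E_k$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ with $t\bar R(\tilde d)/(1-t)\le\varepsilon/2$. For an exchangeable probability $\mu$ on $E_k$, let $d^\mu$ be the posterior mean under $\Pi_\mu=t\lambda+(1-t)\mu$. Its coordinates are ratios of integrals of polynomials, with denominators bounded away from zero. So $d^\mu$ is weakly continuous in $\mu$. Put
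\[
\Psi(d,\mu)=\int\{R(d,\theta)-R(\tilde d,\theta)\}\,\Pi_\mu(d\theta).
\]
The function $\Psi(d^\mu,\mu)=\min_d\Psi(d,\mu)\le0$ is continuous on the compact set of exchangeable probabilities. Let $\mu$ maximize it. For exchangeable $\mu'$ and $\mu_z=(1-z)\mu+z\mu'$, where $0<z<1$,
\[
\Psi(d^\mu,\mu)\ge\Psi(d^{\mu_z},\mu_z)\ge(1-z)\Psi(d^\mu,\mu)+z\Psi(d^{\mu_z},\mu').
\]
Hence $\Psi(d^{\mu_z},\mu')\le0$, and letting $z\to0$ gives $\Psi(d^\mu,\mu')\le0$. Take $\mu'$ uniform on the permutations of a point $\theta$. Both risk functions are symmetric, so
\[
(1-t)\{R(d^\mu,\theta)-R(\tilde d,\theta)\}\le t\bar R(\tilde d).
\]
Thus $R(d^\mu,\theta)\le R(\tilde d,\theta)+\varepsilon/2$ for every $\theta$.

Finally, draw $\theta$ from $\mu$, then multinomial counts $Z$ with parameters $M$ and $\theta$, and then a point from $\dir(Z_1+1,\dots,Z_k+1)$. The law $\mu^{(M)}$ of this point is an exchangeable finite mixture of Dirichlet distributions, and so is $\Pi_{\mu^{(M)}}$. As $M\to\infty$, $\mu^{(M)}$ converges weakly to $\mu$. The risk of $d^{\mu^{(M)}}$ then converges uniformly to that of $d^\mu$, and a large $M$ gives the result.
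\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $A$ such that the following hold whenever $\kappa=nk/(n+k)\ge A$.
\begin{enumerate}[(i)]
\item For every integer $m\ge1$ there is a mixture Bayes estimator $d$ with
\[
R(d,\theta)<R(\hat\theta,\theta)\qquad\text{whenever}\quad\max_i\theta_i\le1-\exp(-2^m),
\]
and with $\eff(d)\ge W(m+A\log\kappa)-A/\kappa$. In particular, $d$ beats the MLE on a proportion of the parameter space that is at least
\[
1-k\exp\{-(k-1)2^m\}.
\]
\item For $m=\lceil\kappa-2\sqrt{\kappa\log\kappa}\,\rceil$, this estimator satisfies $\eff(d)\ge1-A/\kappa$.
\item If $n\ge k^{40}$, there is also a mixture Bayes estimator $d$ with $V(d)\le n^{-1/5}$ and $\eff(d)\ge1-A/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
The estimators of Lemmas \ref{lem:explicit} and \ref{lem:huge} beat the MLE on compact sets, hence by a positive margin. Apply Lemma \ref{lem:bayes} with $\varepsilon$ smaller than this margin and smaller than $n^{-2}$. The efficiency falls by at most $1/G\le3/\kappa$. This proves (i) and (iii).

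For (ii), put $t=\kappa-\sqrt{\kappa\log\kappa}$. With the constant from (i), $m+A\log\kappa\le t$ for large $\kappa$. The hypergeometric variable $J$ can be realized with $\min(n,k)$ draws without replacement, so $\PP(J\le\E J-z)\le\exp\{-2z^2/\min(n,k)\}$ for $z>0$ \citep{hoeffding}. By \eqref{eq:J}, $\PP(J\le t)\le1/\kappa$. Then \eqref{eq:WP} gives $W(t)\ge1-10/\kappa$, and (ii) follows after enlarging $A$.
\end{proof}

\begin{example}
Let $n=k$. The average risk of $d_1$ is half that of the MLE, and no estimator has a smaller one. The estimators in \eqref{eq:bo} have $1-O(1/k)$ times the average risk of the MLE. The estimator in Theorem \ref{thm:main}(ii) has $\frac12+O(1/k)$ times that average risk. It beats the MLE at every $\theta$ whose largest coordinate is at most $1-\exp(-2^{(1/2-o(1))k})$.
\end{example}

\section{The smallest exceptional proportion for a given average risk}\label{sec:lower}

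We now consider arbitrary estimators. Taking the conditional expectation given $X$ and projecting onto $E_k$ cannot increase the risk at any $\theta$. These operations do not increase $V$ or decrease $\eff$. In proving lower bounds we may therefore assume that $d$ is a function of $X$ with values in $E_k$. We write $h$ for its correction and
\[
\tau=V(d)^{1/(k-1)}.
\]

\subsection{A lower bound for all estimators}

\begin{lemma}\label{lem:sup}
We have $\Delta_h\le8n^3\tau$ on $E_k$. If $\tau<1$, then for each $\theta\in E_k$ the set $(1-\tau)\theta+\tau E_k$ contains a point $\theta'$ with $\Delta_h(\theta')\le0$.
\end{lemma}

\begin{proof}
The difference of losses $D_x(\theta)=|d(x)-\theta|^2-|x/n-\theta|^2$ lies in $[-2,2]$, so we may assume $\tau<1$. For $\tau<t\le1$, the set $(1-t)\theta+tE_k\subset E_k$ has measure $t^{k-1}>V(d)$. It therefore contains a point where $\Delta_h<0$. Letting $t\downarrow\tau$ and using compactness gives $\theta'$.

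The laws of $X$ under $\theta$ and $\theta'$ are within $n\tau$ in total variation, and $|D_x(\theta)-D_x(\theta')|\le4\tau$. Hence $\Delta_h(\theta)\le n^2(4n\tau+4\tau)\le8n^3\tau$.
\end{proof}

The next lemma shows that an estimator which never loses much to the MLE can gain almost nothing on samples with few occupied cells. Put $\Lambda=1+\log n$ and $B=2k\Lambda$.

\begin{lemma}\label{lem:step}
If $\Delta_h\le\varepsilon$ on $E_k$ for some $\varepsilon>0$, then
\[
\eff(d)\le W(j)+B^{4k}\varepsilon^{2^{-j}}\qquad(j=1,\dots,k).
\]
\end{lemma}

\begin{proof}
Since $\eff(d)\le1$, we may assume $\varepsilon^{2^{-j}}\le1/B$. Let $\omega(x)=n/(k\prod_{i\in\supp x}x_i)$. The Dirichlet--multinomial probabilities can be written as
\[
q_c(x)=c^{J(x)-1}\omega(x)\,\frac{\prod_{i\in\supp x}\prod_{r=1}^{x_i-1}(1+c/r)}{\prod_{r=1}^{n-1}(1+kc/r)} .
\]
The numerator and the denominator of the fraction both lie in $[1,e^{kc\Lambda}]$. Therefore
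\begin{equation}\label{eq:qc}
\tfrac12c^{J(x)-1}\omega(x)\le q_c(x)\le2c^{J(x)-1}\omega(x)\qquad(0<c\le1/B).
\end{equation}
Taking $c=1/B$ shows that $\sum_{J(x)=i}\omega(x)\le2B^{i-1}\le B^k$ for $1\le i\le k$. Define
\[
H_i=\Big\{\sum_{J(x)=i}\omega(x)|h(x)|^2\Big\}^{1/2}.
\]

Fix $i\le j$ and $0<c\le1/B$. The sum in \eqref{eq:bayesrisk} is at most $\varepsilon$, and $|g_c|\le kc$. We bound $|h|^2-2h\cdot g_c$ from below by $-2kc|h|$ when $J(x)<i$, and by $\frac12|h|^2-2k^2c^2$ when $J(x)\ge i$. By \eqref{eq:qc} and the Cauchy--Schwarz inequality,
\[
\varepsilon\ge\tfrac14c^{i-1}H_i^2-4kB^{k/2}\sum_{l<i}c^lH_l-4k^3B^kc^{i+1}.
\]
Since $16k^3\le2B^3$, this implies
\begin{equation}\label{eq:rec}
H_i^2\le2B^{k+3}\Big\{\varepsilon c^{1-i}+\sum_{l<i}c^{\,l+1-i}H_l+c^2\Big\}.
\end{equation}

We claim that $H_i\le B^{3k}\varepsilon^{2^{-i}}$ for $1\le i\le j$. Assume this for all smaller indices, and take $c=\varepsilon^{2^{-i}}\le1/B$. Then $\varepsilon=c^{2^i}$, and $H_l\le B^{3k}c^{2^{i-l}}$ for $l<i$. Since $2^r+1-r\ge2$ for integers $r\ge1$, \eqref{eq:rec} gives
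\[
H_i^2\le2B^{k+3}\{2+(i-1)B^{3k}\}c^2\le B^{4k+4}c^2\le B^{6k}c^2 .
\]
This proves the claim.

By \eqref{eq:eff}, $G\eff(d)=\E\{2\kappa h\cdot w-|h|^2\}$. The integrand is at most $\kappa^2T$, and also at most $2\kappa|h|$. We use the first bound when $J>j$ and the second when $J\le j$. Since $q_1(x)\le(k-1)!/n^{k-1}\le k!\,\omega(x)$ and $G\ge\kappa/3$,
\[
\eff(d)\le W(j)+6\Big(k!\sum_{i\le j}H_i^2\Big)^{1/2}\le W(j)+6k^{k/2}B^{3k}\varepsilon^{2^{-j}}.
\]
Finally, $6k^{k/2}\le(2k)^k\le B^k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $k\ge2$ and $j\in\{1,\dots,k\}$. Every estimator $d$ with $\eff(d)\ge W(j)+1/k$ satisfies
\[
V(d)\ge\exp\{-10k^3(2^j+1+\log n)\}.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:sup} and \ref{lem:step}, every $\varepsilon>8n^3\tau$ satisfies $\varepsilon^{2^{-j}}\ge B^{-4k}/k\ge B^{-5k}$. Hence $8n^3\tau\ge B^{-5k2^j}$, and
\[
\log\frac1{V(d)}\le k\big(3\Lambda+5k2^j\log B\big).
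\]
Now $\log B=\log(2k)+j\log2+\log(2^{-j}\Lambda)\le2k+2^{-j}\Lambda$. So the right side is at most $10k^3(2^j+\Lambda)$.
\end{proof}

\subsection{The trade-off for large $n$ and $k$}

\begin{theorem}\label{thm:trade}
Fix $\eta\in(0,1)$ and put $\sigma=\kappa/\sqrt{n+k}$. As $\min(n,k)\to\infty$,
\[
\log_2\log\frac1{V^*(\eta)}=\max\big\{\kappa-(\Phi^{-1}(\eta)+o(1))\sigma,\ \log_2\log n\big\}+O(\log k).
\]
The same formula holds if the infimum defining $V^*(\eta)$ is restricted to mixture Bayes estimators.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and let $t_\pm=\kappa-\Phi^{-1}(\eta)\sigma\pm(\delta\sigma+\log\kappa)$. Since $\sigma\le\sqrt\kappa$, both are asymptotic to $\kappa$. We first show that
\begin{equation}\label{eq:quantile}
\liminf W(t_-)>\eta>\limsup W(t_+).
\end{equation}
By \eqref{eq:WP} we may replace $W(t)$ by $\PP(J>t)$. By \eqref{eq:J}, $\E J=\kappa+O(1)$ and $\var J\sim\sigma^2$. A standardized hypergeometric variable is asymptotically normal whenever its variance tends to infinity \citep{lahiri}. Along a subsequence with $\sigma\to\infty$, it follows that
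\[
\PP(J>t_-)\ge\Phi(\Phi^{-1}(\eta)+\delta)-o(1),\qquad \PP(J>t_+)\le\Phi(\Phi^{-1}(\eta)-\delta)+o(1).
\]
Along a subsequence with $\sigma$ bounded, these probabilities tend to $1$ and $0$ by Chebyshev's inequality. This proves \eqref{eq:quantile}.

Apply Theorem \ref{thm:main}(i) with $m=\lfloor t_--A\log\kappa\rfloor$. For large $\kappa$ it gives a mixture Bayes estimator $d$ with $\eff(d)\ge\eta$ and
\[
\log_2\log\{1/V(d)\}\ge m=t_--O(\log k).
\]
If $n<k^{40}$, then $\log_2\log n=O(\log k)$. If $n\ge k^{40}$, then Theorem \ref{thm:main}(iii) gives another mixture Bayes estimator $d$ with $\eff(d)\ge\eta$ and $\log_2\log\{1/V(d)\}\ge\log_2\log n-3$. In both cases we attain at least $\max\{t_-,\log_2\log n\}-O(\log k)$.

Conversely, take $j=\min(k,\lceil t_+\rceil)$. Since $W(k)=0$, we have $W(j)\le W(t_+)$, and so eventually $W(j)+1/k\le\eta$. By Theorem \ref{thm:lower}, uniformly over estimators with $\eff(d)\ge\eta$,
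\[
\log_2\log\{1/V(d)\}\le\max\{t_+,\log_2\log n\}+O(\log k).
\]
The implied constants are absolute and $\delta$ is arbitrary, so the theorem follows.
\end{proof}

\begin{example}
For $n=k$, Theorem \ref{thm:trade} reads
\[
\log_2\log\frac1{V^*(\eta)}=\frac k2-\Phi^{-1}(\eta)\sqrt{\frac k8}+o(\sqrt k).
\]
The leading term is the same whether one asks for $1\%$ or $99\%$ of the optimal gain. More generally, the left side is asymptotic to $\kappa$ whenever $\log k+\log\log n=o(\kappa)$. In this whole range the exponent $\kappa$ in \eqref{eq:headline} is optimal to first order.
\end{example}

\subsection{The trade-off for fixed $n$ and $k$}

In this subsection the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $k$. For the Dirichlet estimators, $\eff(d_C)\asymp C$ and $1-R_C\asymp C$ as $C\to0$. The set \eqref{eq:RC} lies between $\{\max_i\theta_i\ge\sqrt{R_C}\}$ and $\{\max_i\theta_i\ge R_C\}$. Hence
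\[
V(d_C)\asymp\eff(d_C)^{k-1}\qquad(C\to0).
\]
The next theorem shows that this order is optimal only when $k=2$ or $n=1$.

\begin{theorem}\label{thm:fixed}
Fix $n\ge1$ and $k\ge2$, and let $\nu=\min(n,k-1)$. Then
\[
V^*(\eta)\asymp\eta^{(k-1)2^{\nu-1}}\qquad(\eta\downarrow0),
\]
and this order is attained by mixture Bayes estimators.
\end{theorem}

\begin{proof}
Consider the correction $h_0$ in \eqref{eq:h0}. Under the uniform prior the event $J(Y)=\nu+1$ has positive probability. So Lemma \ref{lem:ladder} gives $-\int\Delta_{h_0}\,d\lambda\gtrsim\rho^{2^{1-\nu}}$ for small $\rho$, the contribution of $J(Y)=1$ being $O(\rho^2)$. It also gives $\Delta_{h_0}<0$ on $K_\rho$. Choose $\rho\asymp\eta^{2^{\nu-1}}$ so that the efficiency is at least $2\eta$. Lemma \ref{lem:bayes} then gives a mixture Bayes estimator with efficiency at least $\eta$ and $V\le k\rho^{k-1}$.

For the converse we must show that every estimator satisfies $\eff(d)\lesssim\tau^{2^{1-\nu}}$. We may assume that $\tau<1$ and that $d$ takes values in $E_k$. Then $h$ is bounded, and $\Delta_h$ is a polynomial of degree at most $n+1$ with bounded coefficients. Put $M_j=\max\{|h(x)|:J(x)\le j\}$.

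Let $S$ be a set of $j\ge2$ cells, and let $E_S$ be the corresponding face of $E_k$. Separating the terms of \eqref{eq:Delta} with $\supp x=S$, we have on $E_S$
\[
\Delta_h(\theta)=P_S(\theta)\prod_{i\in S}\theta_i+O(M_{j-1}),
\]
where $P_S$ is a polynomial of degree at most $n+1$, equal to zero if $j>n$. The Dirichlet distribution on $E_S$ with parameters $(x_i)_{i\in S}$ has mean $x/n$. Integrating with respect to Lebesgue measure in $j-1$ coordinates therefore gives
\begin{equation}\label{eq:face}
\int_{E_S}P_S=\sum_{\supp x=S}\frac{n}{\prod_{i\in S}x_i}\,|h(x)|^2\ge0 .
\end{equation}
The polynomial functions $P$ on $E_S$ of degree at most $n+1$ with $\max|P|=1$ and $\int P\ge0$ form a compact set. Each of them is positive at some interior point. So the continuous functional $\max(P\prod_{i\in S}\theta_i)$ is bounded away from zero on this set. By homogeneity and Lemma \ref{lem:sup}, $\max|P_S|\lesssim\tau+M_{j-1}$. With \eqref{eq:face}, this gives
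\begin{equation}\label{eq:facebounds}
M_j^2\lesssim\tau+M_{j-1},\qquad \max_{E_S}|\Delta_h|\lesssim\tau+M_{j-1}.
\end{equation}

Take $j=2$ in the second bound. By equivalence of norms on polynomials of bounded degree, the derivatives of $\Delta_h$ at a vertex $e_i$ in the directions $e_l-e_i$ are $O(\tau+M_1)$. Lemma \ref{lem:sup} gives a point $\theta'=e_i+\sum_{l\ne i}\theta_l'(e_l-e_i)$ with $\sum_{l\ne i}\theta'_l\le\tau$ and $\Delta_h(\theta')\le0$. By Taylor's formula,
\[
|h(ne_i)|^2=\Delta_h(e_i)\lesssim\tau(\tau+M_1).
\]
Maximizing over $i$ shows that $M_1\lesssim\tau$. The first bound in \eqref{eq:facebounds} then yields $M_j\lesssim\tau^{2^{1-j}}$ by induction. Finally, $M_{k-1}=M_\nu$ because $J\le n$. The second bound with $j=k$ now gives $\eff(d)\lesssim\tau+M_\nu\lesssim\tau^{2^{1-\nu}}$.
\end{proof}

\begin{example}
Let $n\ge k$. For $k=3,4,5$, symmetric Dirichlet priors with small $C$ and efficiency $\eta$ concede proportions of order $\eta^2$, $\eta^3$ and $\eta^4$. The optimal orders are $\eta^4$, $\eta^{12}$ and $\eta^{32}$.
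\end{example}

\section{Final remarks}\label{sec:final}

Among symmetric Dirichlet priors, one has to choose between an exponentially small exceptional set and a substantial share of the possible decrease in average risk. With finite mixtures, a Bayes estimator can have nearly optimal average risk and still beat the MLE outside doubly exponentially small neighborhoods of the vertices. The size of those neighborhoods is governed by the number of cells that a typical sample occupies.

The estimators of Lemmas \ref{lem:ladder}, \ref{lem:explicit} and \ref{lem:huge} are explicit. The priors are not, since they come from the maximization in Lemma \ref{lem:bayes}; they depend on $n$ and $k$. The constant in Theorem \ref{thm:main} is very large and has not been optimized, so that theorem is a statement about high dimensions. Lemma \ref{lem:ladder} and Theorems \ref{thm:lower} and \ref{thm:fixed} hold for all $n$ and $k$. It would be useful to find a prior in closed form with the same properties and with good constants for moderate $k$.

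\end{document}
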